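# Iterative Reward Pooling: Eliminating Reward Overoptimization in RLHF

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Reinforcement Learning from Human Feedback (RLHF), the true reward of a policy typically rises and then falls as the policy is optimized against a learned reward model. We show that the fall can be removed by changing the reward model alone. Our procedure, Iterative Reward Pooling (IRP), takes any bounded reward model and a bound $\varepsilon$ on its root-mean-square error under the reference policy. It uses no labels and returns a reward model with error $\tilde O(\varepsilon)$. For every ground truth compatible with the bound, the true reward is then nondecreasing along the entire KL regularization path. At every point of the path, the policy also competes with every policy $\pi$ up to $\tilde O(\varepsilon\sqrt{C^\pi})$, where $C^\pi$ is the single-policy concentrability coefficient. The bounds do not depend on the number of prompts or responses. The rate is optimal up to logarithms, and some logarithmic loss of accuracy is unavoidable. A variant removes overoptimization from best-of-$N$ sampling.

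## 1 Introduction

RLHF is a standard way to align large language models with human preferences (Ouyang et al., 2022). It has two stages:

- **Reward learning:** Responses drawn from a reference policy are compared by annotators, and a reward model is fitted to the comparisons.
- **Policy learning:** The policy is trained to maximize the fitted reward, with a penalty on its KL divergence from the reference.

The second stage exploits the errors of the first. As the penalty is relaxed, the proxy reward keeps growing while the true reward peaks and declines. This is called *reward overoptimization* (Gao et al., 2023).

Zhu, Jordan and Jiao (2024) argue that overoptimization and overfitting of the reward model have a common cause, and that both should be treated in the first stage. Their Iterative Data Smoothing (IDS) algorithm is meant to work with any neural network, to need no confidence intervals, and to leave policy learning unchanged. In their experiments the true reward keeps rising. Their analysis concerns tabular training dynamics and does not guarantee this behavior.

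Later theory shows that a small test error does not prevent overoptimization, and it obtains guarantees mainly by replacing the KL penalty or adding pessimism to the policy objective. This leaves open the question raised by IDS. *Can every accurate reward model be turned into one that is safe to optimize without limit, and that gives up almost nothing in return?*

### 1.1 Main Results

The answer is yes. Let $\hat r$ be any bounded reward model with error at most $\varepsilon$ under the reference policy. Theorem 3.3 shows that IRP produces one reward model $\tilde r$ with three properties.

1. **Accuracy is preserved.** The error of $\tilde r$ is $\tilde O(\varepsilon)$.
2. **There is no overoptimization.** Between any two points of the KL path, the true reward increases by at least half of the increase in $\tilde r$. There is no additive error term.
3. **Every KL budget is used nearly optimally.** At each level of regularization, including none, the policy is within $\tilde O(\varepsilon\sqrt{C^\pi})$ of every policy $\pi$.

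These hold simultaneously for all ground truths within distance $\varepsilon$ of $\hat r$, with no assumption on their range or on the form of the errors. A constant reward has the second property trivially, so the difficulty is to have all three.

The idea can be seen with three arms. Suppose that two arms are common and correctly scored, and that a third has reference probability $\varepsilon^2$ and is wrongly scored highest. Optimization eventually selects the third arm. Now give the third arm and the better common arm the same score, namely their average under the reference policy. The optimizer can no longer separate them, and the rare arm stays rare. On a single prompt it is always enough to pool the highest scores into *two* well-separated levels.

With many prompts, a small set of prompts can dominate the movement of the policy at some point of the path, and all of the error may lie on that set. IRP finds such sets and pools them more coarsely, over logarithmically many rounds.

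We also show that early stopping cannot replace pooling (Proposition 2.1), that the data must cover the reference policy (Proposition 2.2), and that our bounds are tight up to the power of the logarithm (Theorem 3.6).

### 1.2 Related Work

**RLHF and pessimism.** Guarantees under single-policy coverage have been obtained through confidence sets (Zhu et al., 2023; Zhan et al., 2024), adversarial objectives (Liu et al., 2024), and $\chi^2$ regularization (Huang et al., 2025a). Barla et al. (2026) study pessimism when the data distribution is unknown, and Laidlaw et al. (2025) derive a $\chi^2$ penalty from a correlation bound.

The closest rate is that of Huang et al. (2025b). Under a mean-square error assumption like ours, their $\chi^2$-regularized sampler has regret of order $\varepsilon\sqrt{C^\pi}$, with a bound that does not deteriorate as more responses are drawn. These works bound the regret of a modified optimizer. We keep the KL-regularized optimizer and prove that the true reward itself is monotone.

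**Goodhart's law.** Skalse et al. (2022) show that a proxy which is unhackable over all policies must be trivial or equivalent to the truth. Kwa et al. (2024) and Fluri et al. (2025) exhibit failures that survive regularization, and Aouad et al. (2026) study scaling laws for reward optimization.

The closest monotonicity result is due to Karwowski et al. (2024), who stop optimizing when some reward in an uncertainty set would begin to decrease. We use the same worst-case criterion, but we change the reward so that stopping is never needed. Khalaf et al. (2025) tune the optimization pressure at inference time. To our knowledge, no earlier method guarantees a monotone KL path together with a near-optimal rate.

**Pooling and peeling.** Our pooling step is jump-penalized least squares (Fisher, 1958; Boysen et al., 2009). The step across prompts adapts the peeling that defines graph cores (Seidman, 1983). The quantity it controls is a sensitivity in the sense of Langberg and Schulman (2010).

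## 2 Formulation

**Notations.** The prompt set $\mathcal S$ and the response set $\mathcal A$ are finite, of arbitrary size. The prompt distribution $\rho$ and the reference policy $\pi_0$ have full support. We write
$$\langle f,g\rangle_s=\sum_a\pi_0(a\mid s)f(s,a)g(s,a),\qquad \langle f,g\rangle=\sum_s\rho(s)\langle f,g\rangle_s,$$
with norms $\|\cdot\|_s$ and $\|\cdot\|$. Rewards matter only up to a shift on each prompt, so we measure error by
$$\mathrm{dist}(r,r')=\min_{c:\mathcal S\to\mathbb R}\|r-r'-c\|.$$
The logistic function is $\sigma$. Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ also hides powers of $\log(1/\varepsilon)$.

### 2.1 General Formulation of RLHF

The value of a policy under a reward $r$ is $V_r(\pi)=\mathbb E_{s\sim\rho,\,a\sim\pi}[r(s,a)]$. KL divergences between policies are averaged over $\rho$. The maximizer of $V_r(\pi)-\mathsf{KL}(\pi\|\pi_0)/\lambda$ is
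$$\pi_\lambda(a\mid s)\propto\pi_0(a\mid s)\,e^{\lambda r(s,a)}.$$
We call $(\pi_\lambda)_{0\le\lambda\le\infty}$ the *KL path* of $r$, with $\pi_\infty$ defined as the limit. Exact natural policy gradient for tabular softmax policies, started at $\pi_0$, moves along this path.

For the ground truth $r^\star$ and a policy $\pi$, define
$$J_\lambda(\pi)=V_{r^\star}(\pi)-\mathsf{KL}(\pi\|\pi_0)/\lambda,\qquad C^\pi=\|\pi/\pi_0\|^2 .$$
The multi-armed bandit is the case of one prompt.

### 2.2 Overfitting in Reward Learning

A comparison consists of a prompt $s\sim\rho$, independent responses $a,a'\sim\pi_0(\cdot\mid s)$, and a label that favors $a$ with probability $\sigma(r^\star(s,a)-r^\star(s,a'))$. Let $\mathcal L_{\mathsf{CE}}$ be the population cross-entropy loss.

The mean squared error of $r(s,a)-r(s,a')$ is $2\,\mathrm{dist}(r,r^\star)^2$, and the logistic loss has second derivative $\sigma'$. Taylor's theorem therefore gives
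$$\sigma'(B)\,\mathrm{dist}(r,r^\star)^2\le \mathcal L_{\mathsf{CE}}(r)-\mathcal L_{\mathsf{CE}}(r^\star)\le\tfrac14\,\mathrm{dist}(r,r^\star)^2. \tag{1}$$
The upper bound always holds, and the lower bound holds when $r$ and $r^\star$ take values in $[0,B]$. A bound on the excess test loss thus supplies the $\varepsilon$ that we need.

### 2.3 Overoptimization in Policy Learning

A small error does not by itself protect the policy, even if the best stopping point is known. The following example is in the spirit of Zhu et al. (2024) and Huang et al. (2025a).

**Proposition 2.1 (Early stopping is not enough).** *For every $\varepsilon\in(0,1/4]$ there is a three-armed problem with $\hat r,r^\star\in[0,1]^3$ and $\mathrm{dist}(\hat r,r^\star)\le\varepsilon$ in which the KL path of $\hat r$ satisfies $V_{r^\star}(\pi_0)>0.46$ and $V_{r^\star}(\pi_\infty)=0$. Moreover, for some $\pi$ with $C^\pi\le3$,*
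$$V_{r^\star}(\pi)-\sup_\lambda V_{r^\star}(\pi_\lambda)\ge\frac1{36\log(1/\varepsilon)}.$$

We measure error under $\pi_0$. Some assumption of this kind is necessary, as the hard design of Zhu et al. (2024) shows.

**Proposition 2.2 (The data must cover the reference).** *Take three arms, uniform $\pi_0$, and $n\ge2$ independent comparisons. Each is of the pair $(1,3)$ with probability $1/n$, and otherwise of $(1,2)$. For every reward learning algorithm, one of the following holds for the KL path of its output.*

- *Under $r^\star=(1,0,0)$, with probability at least $1/8$, $V_{r^\star}(\pi_\infty)\le 7/8$.*
- *Under $r^\star=(1,0,5)$, with probability at least $1/8$, $V_{r^\star}(\pi_\infty)\le V_{r^\star}(\pi_0)-1/2$.*

Both proofs are in Appendix B.

## 3 Methods: Pooling and Iterative Reward Pooling

### 3.1 Pooling on a Single Prompt

Fix a prompt $s$ and a function $q$ on $\mathcal A$. A *block partition* divides the distinct values of $q$ into consecutive runs. The responses whose values lie in one run form a block. Let $\bar q$ replace $q$ by its $\pi_0$-mean on each block.

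Given $b>0$, choose a block partition that minimizes
$$\|q-\bar q\|_s^2+b\cdot(\text{number of blocks}). \tag{2}$$
This can be done by dynamic programming. Define $\mathsf{Pool}_b(q)$ to equal $\bar q$ on the two highest blocks and $q$ elsewhere. If there is only one block, $\mathsf{Pool}_b(q)$ is the constant $\bar q$.

For a nonconstant $q$, let $t$ and $m$ be the reference probabilities of its highest and second highest values. Let $x$ be the difference between these values. We call $x$ the *gap* of $q$, and we define its *strength* as
$$\kappa(q)=\min(t,m)\,x^2.$$

**Lemma 3.1 (Pooling).** *Let $q$ take values in $[0,1]$, let $0<b\le1$, and let $p=\mathsf{Pool}_b(q)$.*

*(a) $q-p$ is orthogonal to every function that is constant on each pooled block.*

*(b) $\|q-p\|_s^2\le4b(1+\log(1/b))$.*

*(c) Either $p$ is constant or $\kappa(p)\ge b$. If $b>1/4$, then $p$ is constant.*

Strength involves only two values of $q$, but it controls the whole path. Let $w=\pi_\lambda/\pi_0$ be the density along the KL path of $q$ at prompt $s$, and put
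$$g=\partial_\lambda w=w\,(q-\mathbb E_{\pi_\lambda}q),\qquad v_q(\lambda)=\mathrm{Var}_{\pi_\lambda}(q),\qquad Q_q(\lambda)=\|w\|_s^2.$$
The proxy reward grows at the rate $\langle g,q\rangle_s=v_q(\lambda)$.

**Lemma 3.2 (Benefit of strength).** *Let $q$ be nonconstant and let $\kappa=\kappa(q)$.*

*(a) For all $\lambda\in[0,\infty)$, $\|g\|_s^2\le 3v_q(\lambda)^2/\kappa$.*

*(b) Suppose $t\ge e^{-L/2}$ with $L\ge1$. Let $\pi$ be any distribution on $\mathcal A$, with $u=\pi/\pi_0(\cdot\mid s)$. For all $\lambda\in(0,\infty)$ and $0\le\beta\le\sqrt\kappa/(10L)$,*
$$\beta\,\big(\|w\|_s-4\|u\|_s\big)\le\mathsf{KL}\big(\pi\,\|\,\pi_\lambda(\cdot\mid s)\big)/\lambda .$$

The proofs are in Appendix C. Part (a) already removes overoptimization in a bandit. Take $p=\mathsf{Pool}_{12\varepsilon^2}(\hat r)$. Along its path, Lemma 3.1(a) gives $\langle g,\hat r\rangle=v_p(\lambda)$, and so
$$\frac{d}{d\lambda}V_{r^\star}(\pi_\lambda)=v_p(\lambda)+\langle g,r^\star-\hat r\rangle\ge v_p(\lambda)-\varepsilon\|g\|\ge\tfrac12v_p(\lambda).$$

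Part (b) is a form of implicit pessimism. When $\pi_\lambda$ is much more concentrated than a competitor, it leads that competitor in the proxy objective by a margin that can pay for its larger estimation error.

### 3.2 Iterative Reward Pooling

With many prompts the error is bounded only on average, so a common penalty $b$ is not enough. IRP chooses the penalty prompt by prompt. Set
$$L=4\log(2/\varepsilon),\qquad\gamma=\frac1{40L},\qquad\Theta_1=2^{15}\varepsilon^2,\qquad\Theta_2=2^{21}L^2\varepsilon^2.$$
Define a grid by $\lambda_0=0$ and $\lambda_i=\frac12(1+1/L)^{i-1}$ for $1\le i\le I$, where $I$ is the first index with $\lambda_I\ge2L/\varepsilon$. Put $\lambda_{I+1}=\infty$. Note that $I=O(L^2)$.

**Snapping.** Let $p$ be nonconstant with gap $x\le1$. Let $x'$ be the largest integer power of $1-\gamma$ that is at most $x$. If $t\le m$, lower the highest value of $p$ by $x-x'$. Otherwise raise its second highest value by $x-x'$. The result $p'$ has gap $x'$ and satisfies
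$$\|p'-p\|_s\le\gamma\sqrt{\kappa(p)},\qquad\kappa(p')\ge(1-\gamma)^2\kappa(p)\ge\tfrac34\kappa(p). \tag{3}$$

**Groups.** Suppose prompt $s$ has a nonconstant pooled reward $p_s$, whose snapped version $p_s'$ has gap $x'_s$. Write $\kappa_s=\kappa(p_s)$, and call $\rho(s)\kappa_s$ the *weight* of $s$. For each $i\in\{0,\dots,I\}$, the prompt joins

- the *variance group* with label $\big(i,\;x_s',\;\lfloor\log_2(v_{p_s'}(\lambda_i)/\kappa_s)\rfloor\big)$, provided that its weight is below $\Theta_1$;
- the *coverage group* with label $\big(i,\;\lfloor\log_2(Q_{p_s'}(\lambda_i)/\kappa_s)\rfloor\big)$.

Variance groups have threshold $\Theta_1$ and coverage groups have threshold $\Theta_2$. A prompt with constant $p_s$ joins no group.

> **Algorithm 1: Iterative Reward Pooling $(\hat r,\varepsilon,\rho,\pi_0)$**
>
> Initialize $f=\varepsilon\lfloor\hat r/\varepsilon\rfloor$, $b=\varepsilon^2$ and $\mathcal U=\mathcal S$.
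>
> **While** $\mathcal U\neq\emptyset$:
>
> 1. For each $s\in\mathcal U$, compute $p_s=\mathsf{Pool}_b(f(s,\cdot))$. Form the groups of these prompts, and set $\mathcal K=\mathcal U$.
> 2. While the members of some group that lie in $\mathcal K$ have positive total weight below the group's threshold, remove them from $\mathcal K$.
> 3. From each variance group that still meets $\mathcal K$, choose *delegates* in $\mathcal K$ with total weight in $[\Theta_1,2\Theta_1)$.
> 4. For $s\in\mathcal K$, set $\tilde r(s,\cdot)=p_s'$ if $s$ is a delegate of some group, and $\tilde r(s,\cdot)=p_s$ otherwise.
> 5. Set $\mathcal U\leftarrow\mathcal U\setminus\mathcal K$ and $b\leftarrow2b$.
>
> **Return** $\tilde r$.

Step 3 is possible because each member of a variance group has weight below $\Theta_1$. By Lemma 3.1(c), the loop ends no later than the first round with $b>1/4$, so there are at most $L$ rounds. The number of arithmetic operations is polynomial in $|\mathcal S|$, $|\mathcal A|$ and $L$.

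**Theorem 3.3 (IRP eliminates overoptimization).** *There is a universal constant $c$ with the following property. Let $\hat r:\mathcal S\times\mathcal A\to[0,1]$ and $0<\varepsilon\le1/4$, and put $\tilde\varepsilon=c\,\varepsilon\log^{7/2}(1/\varepsilon)$. Let $\tilde r$ be the output of Algorithm 1, and let $(\pi_\lambda)$ be its KL path. Then for every $r^\star:\mathcal S\times\mathcal A\to\mathbb R$ with $\mathrm{dist}(\hat r,r^\star)\le\varepsilon$:*

*(i) $\mathrm{dist}(\tilde r,r^\star)\le\tilde\varepsilon$.*

*(ii) For all $0\le\lambda\le\lambda'\le\infty$, the proxy gain $G=V_{\tilde r}(\pi_{\lambda'})-V_{\tilde r}(\pi_\lambda)$ is nonnegative, and*
$$\tfrac12G\le V_{r^\star}(\pi_{\lambda'})-V_{r^\star}(\pi_\lambda)\le\tfrac32G.$$

*(iii) For all $\lambda\in(0,\infty]$ and all policies $\pi$,*
$$J_\lambda(\pi)-J_\lambda(\pi_\lambda)\le\tilde\varepsilon\sqrt{C^\pi}.$$

The proof is in Appendix E. Part (iii) implies $V_{r^\star}(\pi_\lambda)\ge V_{r^\star}(\pi)-\tilde\varepsilon\sqrt{C^\pi}$ for every $\pi$ that uses no more KL than $\pi_\lambda$. At $\lambda=\infty$ this holds for every $\pi$. The KL coefficient therefore needs no tuning to protect against errors in the reward.

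For a reward with values in $[0,B]$, run IRP on $(\hat r/B,\varepsilon/B)$ and multiply the output by $B$. By (1), the theorem then applies after any training method that comes with a bound on the excess test loss. For maximum likelihood it gives the following.

**Corollary 3.4.** *Let $\mathcal R$ be a finite class of rewards with values in $[0,B]$ that contains $r^\star$. Let $\hat r$ be the maximum likelihood estimator over $\mathcal R$ from $n$ comparisons, and suppose that*
$$\varepsilon_n:=\frac1{\sigma'(B)}\sqrt{\frac{\log(|\mathcal R|/\delta)}n}\le \frac B4.$$
*With probability at least $1-\delta$, the output of IRP satisfies (i)–(iii) with $\tilde\varepsilon=c\,\varepsilon_n\log^{7/2}(B/\varepsilon_n)$, and its excess cross-entropy is at most $\tilde\varepsilon^2/4$.*

The proof is in Appendix F.

#### 3.2.1 Benefit of iterating across prompts

Prompts in one group move at comparable speeds over an interval of $\lambda$. Step 2 keeps a group only if it has too much weight for an error of size $\varepsilon$ to reverse its contribution.

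Snapping deals with large $\lambda$. There the speed of a prompt decays like $e^{-\lambda x}$, so the smallest gap dominates all others. That gap must be shared *exactly* by prompts of sufficient weight, and the delegates ensure this.

For each prompt, let $p_s$ and $\kappa_s$ refer to the round in which $\tilde r(s,\cdot)$ was set. Write $v_s$ and $Q_s$ for the functions $v_q$ and $Q_q$ with $q=\tilde r(s,\cdot)$. Let $v=\sum_s\rho(s)v_s$ and $Q=\sum_s\rho(s)Q_s$.

**Lemma 3.5 (No weak prompt dominates).** *For every $s$ on which $\tilde r$ is nonconstant, and every $\lambda\in[0,\infty)$,*
$$\frac{v_s(\lambda)}{\kappa_s}\le\frac{82\,v(\lambda)}{\Theta_1},\qquad\frac{Q_s(\lambda)}{\kappa_s}\le\frac{164\,Q(\lambda)}{\Theta_2}.$$
*Each round has $O(L^5)$ variance groups and $O(L^3)$ coverage groups.*

The proof is in Appendix D. The inequalities allow Lemma 3.2 to be summed over prompts. The count of groups bounds the total amount of pooling.

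#### 3.2.2 Optimality

**Theorem 3.6 (Lower bounds).**

*(a) For all $K\ge2$ and $\varepsilon>0$ there are a bandit and a reward $\hat r$ with the following property. For every policy $\hat\pi$, some $r^\star$ with $\mathrm{dist}(\hat r,r^\star)\le\varepsilon$ and some $\pi$ with $C^\pi=K$ satisfy $V_{r^\star}(\pi)-V_{r^\star}(\hat\pi)\ge\frac12\varepsilon\sqrt{C^\pi}$.*

*(b) There is a constant $c'>0$ such that, for all sufficiently small $\varepsilon$, some instance with $\hat r\in[0,1]$ has the following property. If the true reward is nondecreasing along the KL path of $\tilde r$ for every $r^\star$ with $\mathrm{dist}(\hat r,r^\star)\le\varepsilon$, then $\mathrm{dist}(\tilde r,\hat r)\ge c'\varepsilon\sqrt{\log(1/\varepsilon)}$.*

The proof is in Appendix G. By (a), no method whose knowledge of $r^\star$ is limited to $\hat r$ and $\varepsilon$ can improve Theorem 3.3(iii) by more than logarithms, even with a different optimizer. By (b), a logarithmic loss of accuracy is a necessary cost of monotonicity.

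## 4 Conclusions

A bound on the test error of a reward model is enough to remove overoptimization from KL-regularized policy learning, at a logarithmic cost in accuracy. The correction takes place entirely in the reward stage, as Zhu et al. (2024) proposed that it should.

Our results are theoretical. They assume a valid bound $\varepsilon$, exact policy optimization, and exact knowledge of $\rho$ and of the distribution of scores under $\pi_0$. We have not optimized the constants. It remains to find the correct power of the logarithm, which lies between $1/2$ and $7/2$, and to treat sampled score distributions and restricted policy classes.

## References

- A. Aouad, A. El Gadarri and V. F. Farias. Revisiting scaling laws for reward optimization. arXiv:2609.38526, 2026.
- A. Balashankar et al. InfAlign: Inference-aware language model alignment. *ICML*, 2025.
- A. Barla, E. Nevali, L. Viano and V. Cevher. Provably avoiding over-optimization in direct preference optimization without knowing the data distribution. arXiv:2602.06239, 2026.
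- L. Boysen, A. Kempe, V. Liebscher, A. Munk and O. Wittich. Consistencies and rates of convergence of jump-penalized least squares estimators. *Annals of Statistics*, 2009.
- W. D. Fisher. On grouping for maximum homogeneity. *JASA*, 1958.
- L. Fluri et al. The perils of optimizing learned reward functions: Low training error does not guarantee low regret. *ICML*, 2025.
- L. Gao, J. Schulman and J. Hilton. Scaling laws for reward model overoptimization. *ICML*, 2023.
- A. Huang, W. Zhan, T. Xie, J. D. Lee, W. Sun, A. Krishnamurthy and D. J. Foster. Correcting the mythos of KL-regularization. *ICLR*, 2025a.
- A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy and D. J. Foster. Is best-of-N the best of them? *ICML*, 2025b.
- J. Karwowski et al. Goodhart's law in reinforcement learning. *ICLR*, 2024.
- H. Khalaf et al. Inference-time reward hacking in large language models. *NeurIPS*, 2025.
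- T. Kwa, D. Thomas and A. Garriga-Alonso. Catastrophic Goodhart. *NeurIPS*, 2024.
- C. Laidlaw, S. Singhal and A. Dragan. Correlated proxies: A new definition and improved mitigation for reward hacking. *ICLR*, 2025.
- M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.
- Z. Liu et al. Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an adversarial regularizer. *NeurIPS*, 2024.
- L. Ouyang et al. Training language models to follow instructions with human feedback. *NeurIPS*, 2022.
- S. B. Seidman. Network structure and minimum degree. *Social Networks*, 1983.
- J. Skalse, N. Howe, D. Krasheninnikov and D. Krueger. Defining and characterizing reward gaming. *NeurIPS*, 2022.
- W. Zhan, M. Uehara, N. Kallus, J. D. Lee and W. Sun. Provable offline preference-based reinforcement learning. *ICLR*, 2024.
- B. Zhu, M. I. Jordan and J. Jiao. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*, 2023.
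- B. Zhu, M. I. Jordan and J. Jiao. Iterative data smoothing: Mitigating reward overfitting and overoptimization in RLHF. arXiv:2401.16335, 2024.

## Appendix A. Extension to Best-of-$N$ Sampling

Best-of-$N$ sampling depends only on ranks, which permits a simpler, randomized score. As in Balashankar et al. (2025), we first convert rewards to quantiles. Give each sampled response $a$ the rank
$$U=\pi_0\big(\hat r>\hat r(s,a)\mid s\big)+\xi\,\pi_0\big(\hat r=\hat r(s,a)\mid s\big),$$
where $\xi$ is an independent uniform variable on $[0,1]$. Then $U$ is uniform and independent of $s$.

The profile $R(y)=\mathbb E[\hat r\mid U=y]$ is a nonincreasing step function on $[0,1]$. Choose a block partition of $R$ that minimizes (2) in $L^2[0,1]$ with $b=4\varepsilon^2$, and score each response by its block mean $\bar R(U)$. Let $W_N$ be the expected true reward of the highest scoring of $N$ independent responses, with ties broken uniformly at random.

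**Theorem A.1.** *If $\mathrm{dist}(\hat r,r^\star)\le\varepsilon$, then $W_N$ is nondecreasing in $N$, and*
$$W_N\ge\max_{M\le N}\Big\{\mathbb E\max_{i\le M}r^\star(s,a_i)-4\varepsilon\sqrt M\Big\}.$$

*Proof.* Shift $r^\star$ on each prompt so that $\|\hat r-r^\star\|\le\varepsilon$. Put $R^\star(y)=\mathbb E[r^\star\mid U=y]$, and let $\bar R^\star$ be its block means. By Jensen's inequality, $R^\star-R$ and $\bar R^\star-\bar R$ have norm at most $\varepsilon$.

Consider adjacent blocks of lengths $m$ and $m'$. Merging them does not decrease (2), so their values of $\bar R$ differ by at least $2\varepsilon\sqrt{1/m+1/m'}$. By Cauchy–Schwarz, their values of $\bar R^\star-\bar R$ differ by at most half of that. Hence $\bar R^\star$ is nonincreasing. Since $W_N=\mathbb E\,\bar R^\star(\min_{i\le N}U_i)$, the sequence $W_N$ is nondecreasing.

It remains to bound $W_M$. The density $h(y)=M(1-y)^{M-1}$ of $\min_{i\le M}U_i$ has norm at most $\sqrt M$. Therefore $W_M\ge\int h\bar R-\varepsilon\sqrt M$.

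Let $H(y)=\int_0^y(R-\bar R)$, which vanishes at block boundaries. Suppose $y$ is a jump of $R$ inside a block that starts at $y_0$. Splitting the block at $y$ lowers the squared error by at least $H(y)^2/(y-y_0)$. This is at most $b$, so $H(y)\le2\varepsilon\sqrt y$. The bound extends to all $y$, because $H$ is linear between jumps and the square root is concave. Integration by parts and Cauchy–Schwarz give
$$\int h\,(R-\bar R)=\int(-h')H\le2\varepsilon\Big(\int(-h')\Big)^{1/2}\Big(\int(-h')\,y\,dy\Big)^{1/2}\le2\varepsilon\sqrt M.$$

Finally, $\int hR=\mathbb E\max_{i\le M}\hat r(s,a_i)\ge\mathbb E\max_{i\le M}r^\star(s,a_i)-\varepsilon\sqrt M$, since the largest of the $M$ errors is at most their Euclidean norm. Adding the three bounds finishes the proof. ∎

## Appendix B. Proofs of Propositions 2.1 and 2.2

*Proof of Proposition 2.1.* Let $\Delta=1/(4\log(1/\varepsilon))\le1/4$, and take
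$$\pi_0=\Big(\tfrac{1-\varepsilon^2}2,\tfrac{1-\varepsilon^2}2,\varepsilon^2\Big),\qquad\hat r=\big(\tfrac12+\Delta,\tfrac12,1\big),\qquad r^\star=\big(\tfrac12+\Delta,\tfrac12,0\big).$$
Then $\|\hat r-r^\star\|=\varepsilon$ and $V_{r^\star}(\pi_0)\ge15/32$, while $\pi_\infty$ plays arm 3. Let $\pi$ play arm 1, so that $C^\pi=2/(1-\varepsilon^2)\le3$.

If $\lambda\le2/\Delta$, then $\pi_\lambda(1)\le e^2\pi_\lambda(2)$. Otherwise $\pi_\lambda(3)/\pi_\lambda(1)\ge2\varepsilon^2e^{\lambda/4}\ge2$. In both cases $\pi_\lambda(1)\le8/9$. Every other arm is worse than arm 1 by at least $\Delta$, so the loss is at least $\Delta/9$. ∎

*Proof of Proposition 2.2.* With probability $(1-1/n)^n\ge1/4$, arm 3 is never compared. Given this event, the data have the same law under both ground truths. One of the events $\pi_\infty(1)\le7/8$ and $\pi_\infty(1)>7/8$ has conditional probability at least $1/2$. The first gives value at most $7/8$ under $(1,0,0)$. The second gives value at most $3/2$ under $(1,0,5)$, for which $V_{r^\star}(\pi_0)=2$. ∎

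## Appendix C. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* (a) The function $q-p$ has mean zero on each pooled block and vanishes elsewhere.

(b) Take a block with mean $\mu$. For $y>0$, let $P(y)$ be the probability of the part of the block on which $q\ge\mu+y$. Splitting off this part lowers the squared error by at least $P(y)y^2$. By optimality, $P(y)\le\min(1,b/y^2)$. The upward deviations in the block therefore contribute at most
$$\int_0^1 2y\min(1,b/y^2)\,dy=b\,(1+\log(1/b))$$
to $\|q-p\|_s^2$. The same holds for downward deviations, and at most two blocks are pooled.

(c) If there are at least two blocks, the two highest block means are the two highest values of $p$. Merging these blocks raises the squared error by $tmx^2/(t+m)\le\kappa(p)$ and saves the penalty $b$. Hence $\kappa(p)\ge b$. If $b>1/4$, a single block costs at most $1/4+b<2b$, so it is the only minimizer. ∎

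*Proof of Lemma 3.2.* Let $d=\max q-q$ be the *depth*, which takes values in $\{0\}\cup[x,\infty)$. Then $w=e^{-\lambda d}/Z$, where $Z=\mathbb E_{\pi_0}e^{-\lambda d}\in[t,1]$. Let $w_1\ge w_2$ be the values of $w$ at depths $0$ and $x$. Put $P_1=tw_1$, $P_2=mw_2$, $\bar d=\mathbb E_{\pi_\lambda}d$ and $v=v_q(\lambda)$.

(a) Keeping only the two highest values in the variance gives
$$v\ge P_1\bar d^{\,2}+P_2(x-\bar d)^2\ge\tfrac12\min(P_1,P_2)\,x^2\ge\tfrac12w_2\kappa.$$
On $\{d>0\}$ we have $w\le w_2$. This set therefore contributes at most $w_2v\le2v^2/\kappa$ to $\|g\|_s^2$.

The set $\{d=0\}$ contributes $(P_1\bar d)^2/t$. Write $v=\frac12\mathbb E(d-d^\circ)^2$, where $d$ and $d^\circ$ are independent under $\pi_\lambda$. Keeping the pairs in which one depth is zero gives $v\ge P_1\mathbb E_{\pi_\lambda}d^2\ge P_1x\bar d$. So this contribution is at most $v^2/(tx^2)\le v^2/\kappa$.

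(b) We may assume $\|u\|_s\le\|w\|_s/4$, since otherwise the left side is nonpositive. Write $\mathsf{KL}$ for the divergence in the statement. It suffices to show that $\mathsf{KL}/\lambda\ge\sqrt\kappa\,\|w\|_s/(10L)$.

*Case $\lambda x\le L$.* Let $E=\{w>2u\}$. Then $\|w\mathbb 1_{E^c}\|_s\le2\|u\|_s\le\|w\|_s/2$, so $\|w\mathbb 1_E\|_s^2\ge\frac34\|w\|_s^2$. We have $\mathsf{KL}=\mathbb E_{\pi_0}[w\,\varphi(u/w)]$ with $\varphi(z)=z\log z-z+1$. This function is nonnegative, and it exceeds $1/7$ on $[0,1/2]$. Using $w\le w_1$ and $\|w\|_s\ge\sqrt t\,w_1$, we get
$$\mathsf{KL}\ge\frac{\mathbb E_{\pi_0}[w\mathbb 1_E]}7\ge\frac{\|w\mathbb 1_E\|_s^2}{7w_1}\ge\frac{\sqrt t\,\|w\|_s}{10}.$$
The claim follows from $1/\lambda\ge x/L$ and $\sqrt t\,x\ge\sqrt\kappa$.

*Case $\lambda x>L$.* Since $\|w\|_s^2\le w_1\le1/t$, Cauchy–Schwarz gives $\pi(d=0)\le\sqrt t\,\|u\|_s\le1/4$. Hence
$$\mathsf{KL}=\mathsf{KL}(\pi\|\pi_0(\cdot\mid s))+\lambda\,\mathbb E_\pi d+\log Z\ge\tfrac34\lambda x-\tfrac L2\ge\tfrac14\lambda x.$$
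Finally, $x\ge x\sqrt t\,\|w\|_s\ge\sqrt\kappa\,\|w\|_s$. ∎

## Appendix D. Proof of Lemma 3.5

Consider a nonconstant pooled reward $p$ from any round, and its snapped version $p'$. Let $d$ and $d'$ be their depths, and let $Z(\lambda)$ and $Z'(\lambda)$ be their normalizers. In this appendix primes never denote derivatives.

By Lemma 3.1(c), $\kappa(p)\ge\varepsilon^2$. Hence $t,m\ge\varepsilon^2$, $x\ge\varepsilon$ and $x'\ge\varepsilon/2$. Because $f$ takes values in $\varepsilon\mathbb Z$, all lower values of $p$ lie at least $\varepsilon$ below its second highest value. Snapping preserves this property.

**Step 1: the effect of snapping.** Either form of snapping gives
$$(1-\gamma)d\le d'\le d,\qquad|d'(a)-d'(a^\circ)|\ge(1-\gamma)\,|d(a)-d(a^\circ)|\quad\text{for all }a,a^\circ.$$
By Jensen's inequality and $Z\ge t\ge e^{-L/2}$, we have $Z\le Z'\le Z^{1-\gamma}\le e^{1/80}Z$ at every $\lambda$. With $d$ and $d^\circ$ independent under $\pi_0$,
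$$v_p(\lambda)=\frac{\mathbb E\big[(d-d^\circ)^2e^{-\lambda(d+d^\circ)}\big]}{2Z(\lambda)^2},\qquad Q_p(\lambda)=\frac{Z(2\lambda)}{Z(\lambda)^2},$$
and likewise for $p'$. It follows that, for every $\lambda$,
$$v_p\le2v_{p'},\qquad\tfrac12Q_{p'}\le Q_p\le2Q_{p'}. \tag{4}$$

**Step 2: variation between grid points.** Define
$$N(\lambda)=\tfrac12\mathbb E\big[(d'-d'^\circ)^2e^{-\lambda(d'+d'^\circ-x')}\big],$$
so that $e^{\lambda x'}v_{p'}(\lambda)=N(\lambda)/Z'(\lambda)^2$. Each of $Z'(\lambda)$, $Z'(2\lambda)$ and $N(\lambda)$ has the form $\Phi(\lambda)=\int e^{-\lambda y}\,\nu(dy)$, where

- $\nu$ has total mass at most one;
- $\nu$ is supported on $\{0\}\cup[\varepsilon/2,2]$;
- $\nu(\{0\})\ge\varepsilon^4/16=e^{-L}$.

For the first two functions the atom at zero is $t$. For $N$, the pairs with depths $0$ and $x'$ give the atom $tmx'^2\ge\frac34\varepsilon^4$. All other pairs of distinct depths have $y\ge\varepsilon/2$.

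We claim that
$$\Phi(\lambda_i)/e\le\Phi(\lambda)\le\Phi(\lambda_i)\qquad\text{for }\lambda\in[\lambda_i,\lambda_{i+1}). \tag{5}$$
The upper bound is clear. For $i=0$ the lower bound follows from $\lambda y\le1$. For $0<i<I$, Hölder's inequality and $\Phi\ge e^{-L}$ give
$$\Phi(\lambda_i)\le\Phi(\lambda)^{\lambda_i/\lambda}\le e^{L(1-\lambda_i/\lambda)}\Phi(\lambda)\le e\,\Phi(\lambda).$$
For $i=I$ we have $\Phi(\lambda_I)\le\nu(\{0\})+e^{-L}\le2\Phi(\lambda)$.

By (5), on each grid interval, $e^{\lambda x'}v_{p'}(\lambda)$ and $Q_{p'}(\lambda)$ stay between $e^{-1}$ and $e^2$ times their values at $\lambda_i$. Take two members of a variance group with index $i$. They share $x'$, so their values of $v_{p'_s}(\lambda)/\kappa_s$ are within a factor $2e^3\le41$ of each other throughout $[\lambda_i,\lambda_{i+1})$. The same holds for $Q_{p'_s}(\lambda)/\kappa_s$ in a coverage group.

**Step 3: counting groups.** Both $e^{\lambda x'}v_{p'}(\lambda)$ and $Q_{p'}(\lambda)$ lie in $[e^{-L},e^L]$, and $\kappa_s\in[e^{-L},1]$. So the last entry of a label takes $O(L)$ values once the other entries are fixed. There are $O(L^2)$ values of $i$ and $O(L/\gamma)=O(L^2)$ values of $x'$. This gives the stated counts.

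**Step 4: the two inequalities.** Fix $s$ and $\lambda\in[\lambda_i,\lambda_{i+1})$, and consider the round in which $\tilde r(s,\cdot)$ was set.

If $\rho(s)\kappa_s\ge\Theta_1$, then $v\ge\rho(s)v_s\ge\Theta_1v_s/\kappa_s$. Otherwise $s$ lies in a variance group with index $i$. The delegates of this group have total weight at least $\Theta_1$ and receive their snapped rewards. By Step 2 and (4),
$$v(\lambda)\ge\sum_{\text{delegates }z}\rho(z)\kappa_z\,\frac{v_{p'_z}(\lambda)}{\kappa_z}\ge\frac{\Theta_1}{41}\,\frac{v_{p'_s}(\lambda)}{\kappa_s}\ge\frac{\Theta_1}{82}\,\frac{v_s(\lambda)}{\kappa_s}.$$

The coverage group of $s$ with index $i$ retains weight at least $\Theta_2$. By Step 2 and two uses of (4), each retained member $z$ satisfies $Q_z(\lambda)/\kappa_z\ge Q_s(\lambda)/(164\,\kappa_s)$. Multiplying by $\rho(z)\kappa_z$ and summing gives the second inequality. ∎

## Appendix E. Proof of Theorem 3.3

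Shifting $r^\star$ on each prompt changes none of the claims. We may therefore assume $\|\hat r-r^\star\|\le\varepsilon$, and hence $\|f-r^\star\|\le2\varepsilon$. Let $p(s,\cdot)=p_s$, and let $b_s$ be the penalty of the round in which $\tilde r(s,\cdot)$ was set. We use the decomposition
$$r^\star-\tilde r=(r^\star-f)+(f-p)+(p-\tilde r). \tag{6}$$
Let $w=\pi_\lambda/\pi_0$ and $g=\partial_\lambda w$. Both are constant on each pooled block, so Lemma 3.1(a) gives
$$\langle w,f-p\rangle=\langle g,f-p\rangle=0. \tag{7}$$

**Part (i).** Within a round, each removal in step 2 empties a group, and that group stays empty. The total weight removed in the round is therefore at most
$$\Gamma:=O(L^5)\,\Theta_1+O(L^3)\,\Theta_2=O(L^5\varepsilon^2).$$
A prompt removed at penalty $b$ has strength at least $b$. So the prompts that reach the round with penalty $2b$ have probability at most $\Gamma/b$. Summing over at most $L$ rounds,
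$$\sum_s\rho(s)b_s\le\varepsilon^2+2L\Gamma=O(L^6\varepsilon^2).$$
Since $\varepsilon^2\le b_s\le1/2$, Lemma 3.1(b) gives
$$\|f-p\|^2\le2L\sum_s\rho(s)b_s=O(L^7\varepsilon^2).$$

The delegates of all rounds have total weight at most $L\cdot O(L^5)\cdot2\Theta_1$. By (3), $\|p-\tilde r\|^2=O(L^4\varepsilon^2)$. Now (6) yields
$$\|r^\star-\tilde r\|=O(L^{7/2}\varepsilon). \tag{8}$$

**Part (ii).** For finite $\lambda$,
$$\frac d{d\lambda}V_{\tilde r}(\pi_\lambda)=v(\lambda)\ge0,\qquad\frac d{d\lambda}V_{r^\star}(\pi_\lambda)=v(\lambda)+\langle g,r^\star-\tilde r\rangle.$$
On prompts where $\tilde r$ is constant, $g=0$. On the others, Lemma 3.2(a) and (3) give $\|g\|_s^2\le4v_s^2/\kappa_s$. Summing over those prompts and using Lemma 3.5,
$$\|g\|^2\le4\sum_s\rho(s)\,v_s\,\frac{v_s}{\kappa_s}\le\frac{328\,v^2}{\Theta_1}\le\frac{v^2}{64\,\varepsilon^2}.$$
Thus $|\langle g,r^\star-f\rangle|\le v/4$. Also, by (3),
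$$|\langle g,p-\tilde r\rangle|\le\sum_s\rho(s)\,\frac{2v_s}{\sqrt{\kappa_s}}\,\gamma\sqrt{\kappa_s}=2\gamma v\le\frac v4.$$
With (6) and (7), these bounds give $|\langle g,r^\star-\tilde r\rangle|\le v/2$. The derivative of the true reward therefore lies in $[v/2,\,3v/2]$. Integrating proves (ii), with infinite endpoints handled by taking limits.

**Part (iii).** Let $0<\lambda<\infty$ and $u=\pi/\pi_0$. The formula for $\pi_\lambda$ gives the identity
$$J_\lambda(\pi)-J_\lambda(\pi_\lambda)=\langle u,r^\star-\tilde r\rangle-\langle w,r^\star-\tilde r\rangle-\mathsf{KL}(\pi\|\pi_\lambda)/\lambda. \tag{9}$$
Define
$$\beta_s=2\varepsilon\,\frac{\|w\|_s}{\|w\|}+\|p-\tilde r\|_s.$$
By (6), (7) and Cauchy–Schwarz,
$$-\langle w,r^\star-\tilde r\rangle\le2\varepsilon\|w\|+\sum_s\rho(s)\|w\|_s\|p-\tilde r\|_s=\sum_s\rho(s)\beta_s\|w\|_s. \tag{10}$$

Suppose $\tilde r$ is nonconstant on $s$. Lemma 3.5 and (3) give
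$$\beta_s\le2\varepsilon\sqrt{\frac{164\,\kappa_s}{\Theta_2}}+\gamma\sqrt{\kappa_s}\le\frac{\sqrt{\kappa_s}}{20L}\le\frac{\sqrt{\kappa(\tilde r(s,\cdot))}}{10L}.$$
The highest value of $\tilde r(s,\cdot)$ has probability at least $\varepsilon^2\ge e^{-L/2}$. So Lemma 3.2(b) applies with $\beta=\beta_s$.

If $\tilde r$ is constant on $s$, the inequality of that lemma holds trivially, because $\|w\|_s=1\le\|u\|_s$. Averaging over all prompts,
$$\sum_s\rho(s)\beta_s\|w\|_s-\mathsf{KL}(\pi\|\pi_\lambda)/\lambda\le4\sum_s\rho(s)\beta_s\|u\|_s\le4\big(2\varepsilon+\|p-\tilde r\|\big)\|u\|.$$
Combining this with (8), (9) and (10),
$$J_\lambda(\pi)-J_\lambda(\pi_\lambda)\le\big(\|r^\star-\tilde r\|+8\varepsilon+4\|p-\tilde r\|\big)\|u\|=O(L^{7/2}\varepsilon)\sqrt{C^\pi}.$$
Letting $\lambda\to\infty$ covers the remaining case. Since $L\le6\log(1/\varepsilon)$, the theorem follows. ∎

## Appendix F. Proof of Corollary 3.4

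We use the standard argument for maximum likelihood over a finite class. For $r\in\mathcal R$, let $D(r)$ be the mean squared difference between the preference probabilities under $r$ and under $r^\star$.

Two Bernoulli laws whose means differ by $\eta$ have Hellinger affinity at most $\sqrt{1-\eta^2}\le1-\eta^2/2$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that $r$ has likelihood at least that of $r^\star$ with probability at most $e^{-nD(r)/2}$. By a union bound, $D(\hat r)\le2\log(|\mathcal R|/\delta)/n$ with probability at least $1-\delta$.

Since $D(r)\ge2\sigma'(B)^2\,\mathrm{dist}(r,r^\star)^2$, this gives $\mathrm{dist}(\hat r,r^\star)\le\varepsilon_n$. Apply Theorem 3.3 after dividing by $B$, and use the upper bound in (1). ∎

## Appendix G. Proof of Theorem 3.6

(a) Take $K$ arms, uniform $\pi_0$ and $\hat r=0$. Some arm $a$ has $\hat\pi(a)\le1/2$. Let $r^\star=\varepsilon\sqrt K\,\mathbb 1_{\{a\}}$, and let $\pi$ play $a$.

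(b) Let $J=\lfloor\log(1/\varepsilon)/6\rfloor$, which we may assume is at least $5$. Put $\ell=6\log J$ and $t=\sigma(-\ell)$. Every prompt has two responses, with reference probabilities $t$ and $1-t$. On prompt $j\in\{1,\dots,J\}$, the reward $\hat r$ takes the values $x_j=16^{-j}$ and $0$, respectively. Define $\rho(j)$ by
$$\rho(j)\,t(1-t)\,x_j^2=\varepsilon^2/4.$$
Since $256^J\le1/\varepsilon$, these probabilities sum to less than one for small $\varepsilon$. Put the remaining mass on a prompt with $\hat r=0$. Let $r^{(i)}$ be $\hat r$ with its sign reversed on prompt $i$. Then $\mathrm{dist}(\hat r,r^{(i)})=\varepsilon$.

Let $z_j$ be the value of $\tilde r$ on the first response of prompt $j$ minus its value on the second. Suppose that $\mathrm{dist}(\tilde r,\hat r)^2<J\varepsilon^2/32$. Then
$$\sum_j(z_j/x_j-1)^2<J/8.$$
Call $j$ *good* if $|z_j/x_j-1|\le1/2$. More than half of the indices are good, and every index satisfies $|z_j|/x_j\le\sqrt J$.

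Under $r^{(i)}$, the derivative of the true reward along the path of $\tilde r$ is a positive multiple of
$$-\frac{z_i}{x_i}\,\sigma'(\lambda z_i-\ell)+\sum_{j\ne i}\frac{z_j}{x_j}\,\sigma'(\lambda z_j-\ell). \tag{11}$$

Call $j$ *active* at $\lambda$ if $|\lambda z_j-\ell|\le\ell/2$. The points $\ell/z_i$, for good $i$, differ pairwise by factors of at least $16/3>3$. So each index is active at no more than one of these points, and a good index is active at its own. Good indices outnumber the others. Hence there is a good $i$ such that $i$ is the only active index at $\lambda=\ell/z_i$.

At this point the bound $\sigma'(y)\le e^{-|y|}$ shows that (11) is at most
$$-\tfrac18+J^{3/2}e^{-\ell/2}=-\tfrac18+J^{-3/2}<0.$$
This contradicts monotonicity under $r^{(i)}$. Therefore $\mathrm{dist}(\tilde r,\hat r)\ge\varepsilon\sqrt{J/32}$. ∎
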